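# Exact multi-view planted matching has no computational gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ independent objects is observed in $K$ views, and the rows of every view are shuffled. We ask when all rows can be matched, and whether this can be done efficiently. Wang and Hu found a necessary condition, $L>\log n$, where the rate $L$ combines swaps of two objects with Rényi conditions for rare subpopulations. They conjectured that it is sufficient for Gaussian coordinate laws, and left open whether polynomial time reaches the threshold even under weak correlations. We prove that the condition is sufficient for every fixed $K$ and every law with a density. For all nonsingular Gaussian laws and all product laws with a fixed coordinate density, the threshold is sharp and a deterministic algorithm attains it. If $L\ge(1+\epsilon)\log n$, the algorithm matches every row with $n^{O(K/\epsilon)}\,\mathrm{poly}(d)$ operations in dimension $d$. It merges and splits small sets of rows according to a submodular description length, and its errors stay in groups of bounded size until they disappear.

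## 1. Introduction

Several tables describe the same $n$ objects, each in its own unknown order. The features that one object receives in the different tables, or *views*, are dependent, and this dependence is the only clue to which rows belong together. We study *exact* recovery, in which no row may be misplaced. The number $K$ of views is fixed and the joint law of an object's features is known.

For two views, maximum likelihood is a linear assignment problem, so the statistical threshold (Cullina et al., 2018; Dai et al., 2019) is reached in polynomial time. For $K\ge3$ it is a multi-index assignment problem, which is NP-hard in the worst case. Matching the views in pairs loses the threshold (Wee et al., 2026).

Wang and Hu (2026a), cited below as WH, showed that all but $o(n)$ rows can be matched in polynomial time once the shared information of an object exceeds $\log n$. For exact recovery they found two obstructions. Two objects may be swapped across a bipartition of the views, and a rare subpopulation may carry too little information to be matched internally. Together these define a rate $L$, and recovery fails when $L<\log n$.

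Three questions remained open.

- Is $L>\log n$ sufficient for Gaussian coordinate laws? This is Conjecture 11 of WH. They proved it for small correlations and for several families with three or four views, partly with computer assistance.
- Is it sufficient for laws that are neither Gaussian nor weakly dependent?
- Can the threshold be reached in polynomial time? With weak Gaussian correlations it is $I_*=2\log n$, where $I_*$ is the least mutual information across a bipartition. The polynomial-time guarantee of WH (Remark 21) needs $I_*>3\log n$.

**Results.** We answer all three questions affirmatively, with fixed margins.

1. **The rate $L$ suffices for every law.** If $L\ge(1+\epsilon)\log n$, every row can be matched (Theorem 1). The law may change with $n$, and only a density is assumed.
2. **The threshold is attained in polynomial time.** This holds for every sequence of nonsingular Gaussian laws and for every product law with a fixed coordinate density. In both classes no estimator succeeds below the threshold (Theorem 2).
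3. **The gap between $2\log n$ and $3\log n$ closes.** With weak correlations, $I_*>2\log n$ suffices in polynomial time (Corollary 3).

**Techniques.** Near the threshold a false tuple can look exactly like a true one. A decoder must therefore revise its decisions, and the revisions must not cascade. Ours keeps a partition of the rows into accepted tuples and small unresolved sets. An unresolved set is charged its description length minus a discount, and the discount falls to zero in a bounded number of stages.

Two deterministic facts drive the analysis. First, every group of errors that the decoder creates is a set of objects whose features can be compressed, and such sets have bounded size. Second, on a small set of rows the decoder has only one stable state, so its history can be forgotten after each stage. Probability enters through one union bound over sets of bounded size. We never count large alternative matchings, and no step uses a computer.

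**Related work.** *Several views.* The rate $L$, the converse arguments and the affinity bound (B.1) are due to WH. Wang and Hu (2026b) extend the almost-exact and weak-correlation thresholds to unknown Gaussian laws. For a growing number of views, Even et al. (2025) give low-degree evidence of a computational gap.

*Planted hypergraph matchings.* With independent hyperedges, Adomaityte et al. (2022) and Villani and Yang (2026) predict a hard phase. In the latter model it spans a constant factor in the noise degree, a finer scale than the polynomial margins considered here.

*Submodularity.* Partitioning a set so as to minimize entropy minus a discount per part is the principal partition of Narayanan (1991) and the info-clustering of Chan et al. (2016). We apply this idea to rows and add a second kind of part, scored by likelihood. The prices in Appendix A correspond to the omniscience rates of Csiszár and Narayan (2004) and come from the greedy rule of Edmonds (1970). We combine them with the $st$-orderings of Lempel et al. (1967); Mingo and Speicher (2012) use similar orientations to bound sums over graphs. The bounded size of compressible sets parallels the bounded closures of Shelah and Spencer (1988). Our description length imitates the approximate submodularity of Kolmogorov complexity (Hammer et al., 2000) with finitely many densities.

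## 2. Model and notation

Fix $K\ge2$. The objects carry i.i.d. features $(X^1,\dots,X^K)$ with a known law $P$ on a product of standard Borel spaces. View $a$ lists the $n$ values of $X^a$ in a uniformly random order, independently of everything else. We assume that $P$ has a density $p$ with respect to the product $\mu$ of its one-view marginals. Unless stated otherwise, all densities and integrals refer to products of these marginals. For a density $\nu$, the marginal on a set $B$ of variables is $\nu_B$, with $\nu_\varnothing=1$.

A *tuple* is a set of $K$ rows, one from each view. It is *true* if its rows come from one object. A *matching* is a family of disjoint tuples. The features of a set $E$ of rows are written $y_E$. Exact recovery means finding the $n$ true tuples.

For $\varnothing\ne S\subsetneq[K]$, let $T_S$ be the integral operator with kernel $\sqrt{p(x_S,x_{S^c})}$, and put
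$$\chi_*=\min_S\big\{-\log\operatorname{tr}[(T_S^*T_S)^2]\big\}.$$
For a partition $\mathcal P$ of $[K]$ into $q\ge2$ blocks, put $\alpha=(q-1)/q$ and
$$a_{\mathcal P}=\sup\Big\{\int p^\alpha\prod_{B\in\mathcal P}u_B(x_B)\,d\mu:\ u_B\ge0,\ \|u_B\|_q\le1\Big\},\qquad R_{\mathcal P}=-\frac1\alpha\log a_{\mathcal P}.$$
Thus $(q-1)R_{\mathcal P}$ is the least Rényi divergence of order $\alpha$ from $P$ to a law with independent blocks. The rate of WH is
$$L(P)=\min\Big\{\frac{\chi_*}2,\ \min_{|\mathcal P|\ge3}R_{\mathcal P}\Big\}.$$
For two blocks, $R_{\mathcal P}=-\log\|T_S\|_{\rm op}^2\ge\chi_*/2$. Hence $R_{\mathcal P}\ge L(P)$ for every partition. For Gaussian laws, $\chi_*=I_*$.

Running times count real operations, including logarithms. Implicit constants may depend on $K$ and $\epsilon$, and on the coordinate law when it is fixed. Constants in exponents are absolute.

## 3. Exact recovery at the threshold

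**Theorem 1 (Every law).** *Fix $\epsilon\in(0,1]$. If $L(P)\ge(1+\epsilon)\log n$, the decoder of Section 4 recovers all true tuples with probability $1-O(n^{-\epsilon/5})$, uniformly in $P$. The same holds for maximum likelihood.*

For a general law, the decoder uses $n^{O(K/\epsilon)}$ operations and evaluations of auxiliary densities determined by $P$. In the next two classes these evaluations are themselves efficient.

**Theorem 2 (Sharp threshold in polynomial time).** *Fix $\epsilon\in(0,1)$ and consider either of the following models.*

- *$P=P_n$ is a centered Gaussian law with any nonsingular covariance and total dimension $d=d_n$. Put $L_n=L(P_n)$.*
- *$P=P_0^{\otimes d}$ with $d=d_n$, where the coordinate law $P_0$ is fixed and has a density. Put $L_n=dL(P_0)$.*

*(a) If $L_n\ge(1+\epsilon)\log n$, a deterministic algorithm with $n^{O(K/\epsilon)}\,\mathrm{poly}(d)$ operations recovers all true tuples with probability tending to one.*

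*(b) If $L_n\le(1-\epsilon)\log n$, every estimator does so with probability tending to zero.*

In the second model, locating a coordinate in a fixed finite partition counts as one operation. Maximum likelihood maximizes the probability of exact recovery, so part (a) proves Conjecture 11 of WH. Part (b) is theirs for product laws, and Appendix C checks that their argument covers all the Gaussian sequences above.

**Corollary 3 (Weak correlations).** *Let $P_n$ be Gaussian. Suppose that, after each view is whitened, its covariance tends to the identity in operator norm. If $I_*\ge(2+\epsilon)\log n$, exact recovery is possible in polynomial time.*

In the common-signal model of WH, where $I_*\sim\frac{K-1}2\,b\log n$, this lowers the polynomial-time guarantee from $b>6/(K-1)$ to the optimal $b>4/(K-1)$.

## 4. Merging and splitting

Put
$$\delta=\epsilon/5,\qquad m=\lceil2/\delta\rceil,\qquad N=(Km)^2,$$
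and give each tuple the cost
$$f(t)=-\log_np(y_t)-1-4\delta\in(-\infty,+\infty].$$
For a matching $M$ let $f(M)=\sum_{t\in M}f(t)$. If $Z$ is a union of true tuples, $\|Z\|$ is their number and $f^*(Z)$ is their total cost.

Let $M$ be a nonempty matching with row set $E$, and let $M'$ be a matching inside $E$. Let $B$ be the set of rows of $E$ that $M'$ leaves uncovered; it may be empty. We call $(M,M')$ an *exchange* if no tuple of $M$ belongs to $M'$ or is contained in $B$.

**Definition 4 (Description length).** A real function $h$ on sets of at most $N$ rows, with $h(\varnothing)=0$, is *admissible* if the following hold whenever all sets involved have at most $N$ rows.

- **(H1)** If $A\cap B\ne\varnothing$, then $h(A\cup B)+h(A\cap B)\le h(A)+h(B)$.
- **(H2)** Every tuple has $h(t)\le f(t)+2$. For every partition $\mathcal P$ of $t$ into $q\ge2$ blocks, $\sum_{B\in\mathcal P}[h(t)-h(B)]\le(q-1)f(t)$.
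- **(H3)** Every exchange has $2h(E)-h(B)\le f(M)+f(M')$.
- **(H4)** Every union $Z$ of true tuples has $h(Z)\ge f^*(Z)+2\delta\|Z\|$.

The Rényi conditions will give (H2), and the swap condition will give (H3). Condition (H4) limits how far the features of true objects can be compressed.

**States and moves.** A *state* on a set of rows is a partition of it into parts, each labeled *open* or *closed*. Closed parts must be tuples. Open parts are arbitrary and may contain several rows of one view.

At *level* $\theta\ge0$, put $h_\theta(E)=h(E)-\theta$ for $E\ne\varnothing$, and $h_\theta(\varnothing)=0$. A part $v$ costs $c(v)=h_\theta(v)$ if it is open and $c(v)=f(v)$ if it is closed. Costs add over parts. There are two moves.

- *Split.* Replace an open part $v$ by a state on $v$ of strictly smaller cost.
- *Merge.* Let $\mathcal A$ be a nonempty family of parts, other than a single open part, with union $A$. Call it *mergeable* if $|A|\le Km$ and $c(\mathcal A)\ge h_\theta(A)$. Replace an inclusion-minimal mergeable family by the open part $A$.

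A state is *stable* if it admits no move.

**The decoder.** Start with every row as an open part. For $\theta=2,\ 2-\frac2m,\ \dots,\ \frac2m,\ 0$ in turn, make moves in any order until the state is stable. Output the closed parts.

For example, with two views, a false closed pair and two open rows may merge into an open part with four rows. This part may later split into two true pairs, which amounts to an augmenting path.

**Theorem 5 (Deterministic guarantee).** *If $h$ is admissible, the decoder outputs the true tuples. It makes $O(n)$ moves and uses $O(n^{Km+1})$ operations, given $f$ and the values of $h$ on sets of at most $Km$ rows.*

On other inputs we stop the decoder when it exceeds this budget.

**Proof idea.** The analysis confines the errors to disjoint *zones*, which are unions $Z$ of true tuples with $h_\theta(Z)\le f^*(Z)$. By (H4), a zone has at most $m$ objects. A merge joins several zones, and submodularity together with the minimality of the merged family shows that their union obeys the same inequality.

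Lowering $\theta$ weakens the inequality slightly, and these losses must not accumulate. We prove that a small set has only one stable state. The decoder's stable state on a zone is therefore the one it would have reached by starting from the truth at the current level, and that run incurs no loss. At level zero the zone inequality contradicts (H4), so no errors remain (Appendix A).

## 5. Description lengths

**Proposition 6 (Existence and computation).** *In each of the following cases, the function $h$ is admissible with probability $1-O(n^{-\delta})$.*

*(a) If $L(P)\ge(1+\epsilon)\log n$, there is an $h$ such that $h(E)$ is computed from $O(1)$ densities evaluated at $y_E$. The densities depend only on $P$, $n$, $\epsilon$ and the views of the rows in $E$.*

*(b) If moreover $P$ is a centered nonsingular Gaussian law, these densities can be taken Gaussian, with parameters computed in $\mathrm{poly}(d)$ operations.*

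*(c) Let $P=P_0^{\otimes d}$ with $P_0$ fixed on a finite alphabet, $d=O(\log n)$ and $dL(P_0)\ge(1+\epsilon)\log n$. Then one can take*
$$h(E)=-\frac d{\log n}\,D(\widehat P_E\,\|\,\mu_{0,E}).$$
*Here $\widehat P_E$ is the joint empirical law of the rows of $E$ over the $d$ coordinates, and $\mu_{0,E}$ is the product of their marginals under $P_0$.*

**Proof idea.** In (c), $h$ is a multiple of the empirical entropy plus a sum over single rows, so it is submodular. For general laws we start from finitely many densities that witness (H2) and (H3). We close this family under conditional products up to a bounded depth. A set is described by its best density, with a small penalty for depth. The result is submodular up to a small error, which a concave function of $|E|$ removes (Appendix B).

## 6. Discussion

**Thresholds.** Theorem 2 settles the first-order threshold in both of its models. The behavior when $L/\log n\to1$ remains open. For arbitrary laws that change with $n$, we prove sufficiency only.

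**Computation.** The exponent grows like $K/\epsilon$ and the constants in Proposition 6 are very large, so the algorithm is not practical as stated. We do not know whether the exponent can be made independent of $\epsilon$. Our decoder also uses more than the table of tuple likelihoods. Whether the linear-programming relaxation of that table is exact down to the threshold is still open.

## References

- U. Adomaityte, A. Toshniwal, G. Sicuro and L. Zdeborová. Planted matching problems on random hypergraphs. arXiv:2209.03423, 2022.
- C. Chan, A. Al-Bashabsheh, Q. Zhou, T. Kaced and T. Liu. Info-clustering: a mathematical theory for data clustering. arXiv:1605.01233, 2016.
- I. Csiszár and P. Narayan. Secrecy capacities for multiple terminals. *IEEE Trans. Inf. Theory*, 2004.
- D. Cullina, P. Mittal and N. Kiyavash. Fundamental limits of database alignment. *ISIT*, 2018.
- O. E. Dai, D. Cullina and N. Kiyavash. Database alignment with Gaussian features. *AISTATS*, 2019.
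- J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.
- B. Even, C. Giraud and N. Verzelen. Computational barriers for permutation-based problems, and cumulants of weakly dependent random variables. Preprint, 2025.
- H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 1992.
- D. Hammer, A. Romashchenko, A. Shen and N. Vereshchagin. Inequalities for Shannon entropy and Kolmogorov complexity. *J. Comput. Syst. Sci.*, 2000.
- A. Lempel, S. Even and I. Cederbaum. An algorithm for planarity testing of graphs. In *Theory of Graphs*, 1967.
- J. A. Mingo and R. Speicher. Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.*, 2012.
- H. Narayanan. The principal lattice of partitions of a submodular function. *Linear Algebra Appl.*, 1991.
- S. Shelah and J. Spencer. Zero-one laws for sparse random graphs. *J. Amer. Math. Soc.*, 1988.
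- L. Vandenberghe, S. Boyd and S.-P. Wu. Determinant maximization with linear matrix inequality constraints. *SIAM J. Matrix Anal. Appl.*, 1998.
- L. Villani and D. Yang. Planted matchings in random hypergraphs. arXiv:2612.05323, 2026.
- R. Wang and J. Hu. Shared information governs multi-view planted matching. arXiv:2611.32892, 2026a.
- R. Wang and J. Hu. Matching Gaussian databases with unknown geometry: from database alignment to graph alignment. arXiv:2612.35029, 2026b.
- T. L. H. Wee, K. Y. Yang, Z. Fan and C. Mao. Geometric planted matchings in high dimensions: the power of multiple views. arXiv:2607.09026, 2026.

## Appendix A. Proof of Theorem 5

Throughout this appendix $h$ is admissible. For $\theta\ge0$, conditions (H1)–(H3) remain true with $h_\theta$ in place of $h$.

### A.1 Stable states are unique

**Lemma 7.** *At any level $\theta\ge0$, a set of at most $Km$ rows has at most one stable state.*

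*Proof.* Let $\sigma\ne\tau$ be stable states on the same set. Form a bipartite multigraph $G$ with the parts of $\sigma$ on one side and the parts of $\tau$ on the other. Each row is an edge joining the two parts that contain it.

The restriction of a stable state to a union of its parts is stable. We may therefore pass to a component on which the states differ, and assume that $G$ is connected. Let $E$ be its row set. A stable state on $E$ costs at most $h_\theta(E)$, with equality only if it is a single open part. The two states cannot both be that part, so
$$c(\sigma)+c(\tau)<2h_\theta(E).\tag{A.1}$$
We prove the opposite inequality.

Call a closed part *enclosed* if it is contained in a part of the other state. The containing part must be open, since otherwise both states would consist of the same closed tuple. An enclosed part has only one neighbor in $G$. Let $\mathcal T_v$ be the family of parts enclosed in $v$.

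*Step 1: prices.* We give each vertex $v$ an additive set function $r_v$ on its rows such that
$$r_v(v)=c(v),\qquad r_v(B)\le h_\theta(B)\quad\text{for }\varnothing\ne B\subseteq v,\tag{A.2}$$
$$h_\theta(U\cup v)-h_\theta(U)\le r_v(v\setminus U)\quad\text{for }U\subseteq E\text{ meeting }v,\tag{A.3}$$
$$\sum_{t\in\mathcal T_v}r_v(t)\le f(\mathcal T_v).\tag{A.4}$$

Put $g=h_\theta(v)-c(v)$, which is nonnegative by stability. For nonempty $B\subseteq v$ put $b(B)=h_\theta(B)-g$. Every partition $\mathcal P$ of $v$ satisfies
$$\sum_{B\in\mathcal P}b(B)\ge b(v)=c(v).\tag{A.5}$$
For closed $v$ this is a rearrangement of (H2). For open $v$ we have $g=0$, and it holds because $v$ admits no split.

List the rows of $v$ as $e_1,e_2,\dots$, with those of $v'=v\setminus\bigcup\mathcal T_v$ first. Define successively
$$r_v(e_i)=\min\big\{b(B)-r_v(B\setminus\{e_i\}):\ e_i\in B\subseteq\{e_1,\dots,e_i\}\big\}.$$
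Then $r_v(B)\le b(B)$ for every nonempty $B$. Call $B$ *tight* if equality holds. By (H1), the union of two intersecting tight sets is tight. Each $e_i$ lies in a tight subset of $\{e_1,\dots,e_i\}$, so every initial segment of the list is partitioned by its maximal tight subsets.

Applied to $v$, this fact and (A.5) give $r_v(v)=b(v)$, and (A.2) follows. By (H1), the left side of (A.3) is at most
$$b(v)-b(U\cap v)\le r_v(v)-r_v(U\cap v),$$
which proves (A.3).

For (A.4) we may assume that $v$ is open. Take the tight sets that partition $v'$ as open parts, and the tuples of $\mathcal T_v$ as closed parts. This is a state on $v$ of cost $r_v(v')+f(\mathcal T_v)$. By stability its cost is at least $h_\theta(v)=r_v(v)$, which is (A.4).

*Step 2: branches.* Let $v$ be a vertex that is not enclosed. A *branch at $v$* is a connected component $W$ of $G-v$. Let $E_W$ be the union of its parts and let $B_W=E_W\cap v\ne\varnothing$. We claim that, unless $W$ is a single enclosed part,
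$$2h_\theta(E_W)-h_\theta(B_W)\le c(W).\tag{A.6}$$
The proof is by induction on the number of vertices of $W$.

Suppose first that all parts in $W$ are closed, and say $v\in\sigma$. The parts of $\tau$ in $W$ form a matching $M$ with row set $E_W$. The parts of $\sigma$ in $W$ form a matching $M'$ that leaves exactly $B_W$ uncovered. A tuple in both matchings would form a whole component of $G$. A tuple of $M$ inside $B_W$ would be enclosed in $v$ and would be all of $W$. So $(M,M')$ is an exchange, and (A.6) follows from (H3).

Now suppose that $W$ contains an open part $w$. Consider sequences of distinct vertices $v=v_0,v_1,\dots,v_\ell=w$ in $W\cup\{v\}$ such that every vertex except the first has an earlier neighbor, and every vertex except the last has a later neighbor. A path from $v$ to $w$ is such a sequence. Take a longest one.

Let $\mathcal W$ be the family of components of $W\setminus\{v_1,\dots,v_\ell\}$. Suppose that some $W'\in\mathcal W$ were adjacent to both $v_i$ and $v_j$, with $i<j$. We could then insert, directly after $v_i$, a path in $W'$ from a neighbor of $v_i$ to a neighbor of $v_j$. This would give a longer sequence.

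So each $W'$ is adjacent to exactly one vertex $v(W')$ of the sequence. This vertex is not $v_0$, because $W$ is connected. It is not enclosed, because it is open or has two distinct neighbors. Hence $W'$ is a smaller branch, at $v(W')$. Put $F=v_1\cup\dots\cup v_\ell$. Then $B_W\subseteq F$, and each part enclosed in one of $v_1,\dots,v_\ell$ is by itself a member of $\mathcal W$.

We bound $h_\theta(F)$ twice with (A.3).

- Start from $B_W$ and add $v_1,\dots,v_\ell$. Each $v_i$ pays for its rows that lead to later vertices or into $\mathcal W$.
- Start from $w$, for which $h_\theta(w)=r_w(w)$, and add $v_{\ell-1},\dots,v_1$. Each $v_i$ pays for its rows that lead to earlier vertices or into $\mathcal W$.

The sum of the two bounds is
$$2h_\theta(F)-h_\theta(B_W)\le\sum_{i=1}^\ell c(v_i)+\sum_{W'\in\mathcal W}r_{v(W')}(B_{W'}).\tag{A.7}$$
The sets $E_{W'}$ are disjoint and meet $F$ exactly in $B_{W'}$. Adding them one at a time, (H1) gives
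$$h_\theta(E_W)\le h_\theta(F)+\sum_{W'\in\mathcal W}\big[h_\theta(E_{W'})-h_\theta(B_{W'})\big].\tag{A.8}$$
Finally,
$$\sum_{W'\in\mathcal W}\big[2h_\theta(E_{W'})-2h_\theta(B_{W'})+r_{v(W')}(B_{W'})\big]\le\sum_{W'\in\mathcal W}c(W').\tag{A.9}$$
To see this, note that a single enclosed part has $E_{W'}=B_{W'}$, and (A.4) bounds the sum of these terms. Each other term is at most $c(W')$, by (A.2) and the induction hypothesis. Adding (A.7), twice (A.8), and (A.9) proves (A.6).

*Step 3: the whole graph.* If no part is open, $(\sigma,\tau)$ is an exchange with $B=\varnothing$, and (H3) contradicts (A.1).

Otherwise choose an open part $w$. Put $F=w$ and let $\mathcal W$ be the family of all branches at $w$. The sets $B_{W'}$ partition $w$, so
$$2h_\theta(F)=c(w)+\sum_{W'\in\mathcal W}r_w(B_{W'}).$$
Inequality (A.8) holds with $E$ in place of $E_W$, and (A.9) holds by Step 2. Together they give $2h_\theta(E)\le c(\sigma)+c(\tau)$, which contradicts (A.1). ∎

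### A.2 Errors stay in bounded zones

Fix a level $\theta\in[0,2]$ and a slack $s\in\{0,\delta\}$. Consider a state on a union of true tuples. An *$s$-zoning* is a partition of its rows into *zones*, each of which is both a union of true tuples and a union of parts. Every zone $Z$ must either be *settled*, meaning that it is one true tuple and a closed part, or satisfy
$$\|Z\|\le m,\qquad h_\theta(Z)\le f^*(Z)+s\|Z\|.\tag{A.10}$$

**Lemma 8.** *If a state has an $s$-zoning, then so does the state after any move. The new zoning is obtained by uniting the zones that the move touches.*

*Proof.* A split acts inside one zone. That zone contains an open part, so it satisfies (A.10), a condition that does not depend on the state.

Consider a merge of a family $\mathcal A$ with union $A$. Let $Z_1,\dots,Z_k$ be the zones that meet $A$, and let $Z$ be their union.

Suppose that $k=1$. If $Z$ is not settled, it already satisfies (A.10). If it is settled, $\mathcal A$ consists of its closed tuple, and mergeability says that $h_\theta(Z)\le f^*(Z)$.

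Suppose that $k\ge2$. Since $k\le|A|\le Km$, the set $Z$ has at most $N$ rows. Let $\mathcal A_i$ be the parts of $\mathcal A$ in $Z_i$, with union $A_i=A\cap Z_i$. Adding the zones to $A$ one at a time, (H1) and mergeability give
$$h_\theta(Z)\le h_\theta(A)+\sum_i\big[h_\theta(Z_i)-h_\theta(A_i)\big]\le\sum_i\big[c(\mathcal A_i)-h_\theta(A_i)+h_\theta(Z_i)\big].$$
If $Z_i$ is settled, then $A_i=Z_i$ and the $i$th term of the last sum equals $f^*(Z_i)$. Otherwise we use that $\mathcal A_i$ is a proper subfamily of $\mathcal A$. It is not mergeable, so $c(\mathcal A_i)\le h_\theta(A_i)$. By (A.10) the term is then at most $f^*(Z_i)+s\|Z_i\|$.

Hence $h_\theta(Z)\le f^*(Z)+s\|Z\|$. Comparing with (H4) gives $(2\delta-s)\|Z\|\le\theta$, so $\|Z\|\le2/\delta\le m$. ∎

### A.3 Termination and correctness

*Termination.* Order states lexicographically, first by cost and then by the number of parts plus the number of closed parts. A split lowers the cost. A merge does not raise the cost and lowers the second quantity.

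Take any finite sequence of moves at one level, starting from a state that has finite cost and an $s$-zoning. By Lemma 8, each move acts inside one zone of the final zoning. On such a zone the state strictly decreases with each move. A zone has at most $Km$ rows, and therefore $O(1)$ states. So the sequence has $O(n)$ moves.

*Correctness.* We show by induction that the decoder has a $0$-zoning at the end of each level.

The initial state has a $0$-zoning at level $2$. Its zones are the true tuples, and they satisfy (A.10) by the first part of (H2). Since $2/m\le\delta$, a $0$-zoning at one level is a $\delta$-zoning at the next. Thus each level $\theta$ begins with a $\delta$-zoning. By Lemma 8, it ends with a stable state $\sigma$ that has a $\delta$-zoning.

Fix a zone $Z$ of $\sigma$. Consider the state on $Z$ whose parts are the true tuples, all closed. It has a $0$-zoning into settled zones, and its cost is finite by (H4). Make moves from this state at level $\theta$ until a stable state $\tau_Z$ is reached. By Lemma 8, $\tau_Z$ has a $0$-zoning. By Lemma 7, $\tau_Z$ is the restriction of $\sigma$ to $Z$. Combining these zonings over all $Z$ gives a $0$-zoning of $\sigma$, which completes the induction.

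At the last level, a zone that is not settled would satisfy $h(Z)\le f^*(Z)$, contrary to (H4). So all zones are settled, and the output is the true matching.

*Cost.* There are $m+1$ levels with $O(n)$ moves each. Every part has at most $Km$ rows, so a move can be found by enumeration in $O(n^{Km})$ operations. ∎

## Appendix B. Proof of Proposition 6

### B.1 Test densities

For a matching $M$ write $p_M=\prod_{t\in M}p(y_t)$. Statements about densities hold almost everywhere. This suffices, because the law of the data is absolutely continuous with respect to the product of the row marginals.

**Lemma 9.** *Let $r<L(P)$.*

*(i) For each partition $\mathcal P$ of $[K]$ into $q\ge2$ blocks, there are probability densities $k^B$, $B\in\mathcal P$, on the features of a tuple, such that the marginal of $k^B$ on $B$ equals $1$ and*
$$\prod_{B\in\mathcal P}k^B\ge(e^rp)^{q-1}.$$

*(ii) For each exchange there is a probability density $\nu$ on the features of $E$ such that, wherever $p_Mp_{M'}>0$,*
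$$\nu^2/\nu_B\ge e^{r(|M|+|M'|)}\,p_Mp_{M'}.$$

*Proof.* (i) Put $a=e^{-\alpha r}$, so that $a>a_{\mathcal P}$. For a family $u$ of nonnegative functions of the blocks, define
$$\Phi_B(u)(x_B)=\int p^\alpha\prod_{C\ne B}u_C\,d\mu_{B^c}.$$
By duality, $\|\Phi_B(u)\|_{q/(q-1)}\le a_{\mathcal P}\prod_{C\ne B}\|u_C\|_q$.

Start from $u_B=1$ and iterate $u_B\leftarrow(1+\Phi_B(u)/a)^{1/(q-1)}$ in all blocks simultaneously. The iterates increase pointwise. Let $z_j$ be the value of $\max_B\|u_B\|_q^{q-1}$ after $j$ steps. Then $z_{j+1}\le1+(a_{\mathcal P}/a)z_j$, so $z_j$ is bounded. By monotone convergence, the limit satisfies $1\le u_B<\infty$ and $\Phi_B(u)\le a\,u_B^{q-1}$.

The functions
$$k^B=\frac{p^\alpha\prod_{C\ne B}u_C}{a\,u_B^{q-1}}$$
therefore have integral at most one over $x_{B^c}$. Their product is $p^{q-1}a^{-q}=(e^rp)^{q-1}$. Add to each $k^B$ its missing mass, which is a nonnegative function of $x_B$.

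(ii) We first recall an estimate from the proof of Proposition 12(a) of WH. Let $M_1,M_2$ be matchings of the same rows, with $\ell$ tuples each and none in common. Then
$$\int\sqrt{p_{M_1}p_{M_2}}\le e^{-\ell\chi_*/2}.\tag{B.1}$$
To prove this, pair each tuple of $M_1$ with the tuple of $M_2$ that has the same row in view $1$. The two share their rows in a nonempty proper set $S$ of views. Integrating out these rows leaves the kernel of $T_S^*T_S$, whose $L^2$ norm is at most $e^{-\chi_*/2}$. Every remaining variable occurs in exactly two of the $\ell$ kernels. The generalized Cauchy–Schwarz inequality (Finner, 1992) bounds the integral by the product of their $L^2$ norms.

For an exchange, put $\xi(y_B)=\int\sqrt{p_Mp_{M'}}\,d\mu_{E\setminus B}$. Make a fresh copy of every row of $E\setminus B$, and let $\bar M,\bar M'$ be the resulting copies of $M,M'$. Then $\|\xi\|_2^2$ is the integral in (B.1) for
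$$M_1=M\cup\bar M',\qquad M_2=\bar M\cup M'.$$
These matchings cover the same rows. They share no tuple, because no tuple of $M$ belongs to $M'$ or lies in $B$. Hence $\|\xi\|_2^2\le e^{-r(|M|+|M'|)}$.

If $\|\xi\|_2=0$, the claim is vacuous. Otherwise take $\nu=\xi\sqrt{p_Mp_{M'}}/\|\xi\|_2^2$. Its marginal on $B$ is $\xi^2/\|\xi\|_2^2$, so $\nu^2/\nu_B=p_Mp_{M'}/\|\xi\|_2^2$. ∎

Take $r=(1+4\delta)\log n$. The *test densities* are $p$ and the densities of Lemma 9, for all partitions and all exchanges on at most $N$ rows. Up to relabeling rows there are $O(1)$ of them. Suppose that
$$h(E)-h(B)\le-\log_n\frac{\nu(y_E)}{\nu_B(y_B)}\tag{B.2}$$
for every test density $\nu$ placed on a set $E$ with $\nu(y_E)>0$, and every $B\subsetneq E$. Then (H2) and (H3) hold, as follows.

- Taking $\nu=p$ and $B=\varnothing$ gives $h(t)\le f(t)+1+4\delta\le f(t)+2$.
- Summing over the densities $k^B$ gives the second part of (H2).
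- For an exchange, adding (B.2) for its uncovered set and for the empty set gives (H3).

Both conditions are trivial when a tuple involved has $p(y_t)=0$. It remains to construct $h$ satisfying (H1), (H4) and (B.2).

### B.2 General laws

Take a template with $N$ rows in each view. Let $\mathcal F_0$ be the following family of densities on the template: the constant $1$, the density $p^{\otimes N}$, the test densities, and all their images under permutations within views. A density on some of the rows is regarded as constant in the others.

Let $\mathcal F_{j+1}$ consist of $\mathcal F_j$ and all conditional products
$$\nu_A\cdot\frac{\nu'_B}{\nu'_{A\cap B}},\qquad\nu,\nu'\in\mathcal F_j,$$
where $A,B$ are subsets of the template. The ratio is read as $1$ where its denominator vanishes. Integrating first over $B\setminus A$ shows that each product is a probability density. Every $\mathcal F_j$ is invariant under permutations within views, and its size is bounded in terms of $K$, $N$ and $j$.

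Put $\eta=\delta/N^2$ and $j_*=\lceil(N+2)/\eta\rceil$. For a set $E$ of at most $N$ rows, define
$$\tilde h(E)=\min_{0\le j\le j_*}\ \min_{\nu\in\mathcal F_j}\big\{-\log_n\nu_E(y_E)+\eta j\big\},\qquad h(E)=\tilde h(E)-\eta|E|^2.$$
Here $E$ is embedded in the template in any way that preserves views. By invariance, the value does not depend on the embedding.

*The good event.* Condition on the true matching. Let $p^*_E$ be the density of $y_E$, which is a marginal of a member of $\mathcal F_0$. If $E$ meets $k$ objects, Markov's inequality shows that
$$\nu_E(y_E)\le n^{k+\delta}p^*_E(y_E)\quad\text{for all }\nu\in\mathcal F_{j_*}\tag{B.3}$$
fails with probability $O(n^{-k-\delta})$. There are $O(n^k)$ such sets of at most $N$ rows. So (B.3) holds for all of them with probability $1-O(n^{-\delta})$. We work on this event.

*Condition (H4).* Let $Z$ be a union of $k\ge1$ true tuples. Since $\eta|Z|^2\le\delta$,
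$$h(Z)\ge-\log_np^*_Z(y_Z)-k-2\delta=f^*(Z)+4\delta k-2\delta\ge f^*(Z)+2\delta k.$$

*The last depth is never used.* By (B.3), every term with $j=j_*$ is at least $-\log_np_E^*(y_E)+1$. One term with $j=0$ equals $-\log_np_E^*(y_E)$. So every minimizer has $j<j_*$.

Consequently, if $(j,\nu)$ attains $\tilde h(A)$ and $\nu'\in\mathcal F_j$ has $\nu'_B(y_B)>0$, their conditional product is available at depth $j+1$. For $|A\cup B|\le N$ this gives
$$\tilde h(A\cup B)\le\tilde h(A)+\eta-\log_n\nu'_B(y_B)+\log_n\nu'_{A\cap B}(y_{A\cap B}).\tag{B.4}$$

*Condition (H1).* Let $(j,\nu)$ attain $\tilde h(A)$ and let $(j',\nu')$ attain $\tilde h(B)$. By symmetry assume that $j\ge j'$, so that $\nu'\in\mathcal F_j$. We have
$$-\log_n\nu'_B(y_B)=\tilde h(B)-\eta j',\qquad\log_n\nu'_{A\cap B}(y_{A\cap B})\le\eta j'-\tilde h(A\cap B).$$
So (B.4) yields
$$\tilde h(A\cup B)+\tilde h(A\cap B)\le\tilde h(A)+\tilde h(B)+\eta.$$
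For nested sets (H1) is trivial. For other sets the size penalty absorbs the error $\eta$, because
$$|A\cup B|^2+|A\cap B|^2-|A|^2-|B|^2=2|A\setminus B|\,|B\setminus A|\ge2.$$

*Inequality (B.2).* Apply (B.4) to the pair $B\subsetneq E$, with the test density in the role of $\nu'$. This gives (B.2) for $\tilde h$ with error $\eta$. The size penalty absorbs it, since $|E|^2-|B|^2\ge1$. Part (a) is proved.

### B.3 Gaussian laws

Marginals and conditional products of nonsingular Gaussian laws are nonsingular Gaussian laws. So is the law in Lemma 9(ii), whose Lebesgue density is an integrable exponential of a quadratic form. Each is computed in $O(d^3)$ operations. It remains to find Gaussian densities for Lemma 9(i).

We use the following result of WH (Proposition 12(b) and its proof). For a centered nonsingular Gaussian $P$, the block-product law $V$ that minimizes the Rényi divergence is a centered nonsingular Gaussian. If $v$ is its density, the Gaussian law $Q$ with density $p^\alpha v^{1-\alpha}/a_{\mathcal P}$ has the same block marginals as $V$. The result is stated for scalar views and arbitrary blocks, so it also covers vector views. It implies
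$$\prod_{B\in\mathcal P}Q(x_{B^c}\mid x_B)=\big(e^{R_{\mathcal P}}p(x)\big)^{q-1}.\tag{B.5}$$

Identity (B.5) and the inequality in Lemma 9(i) keep their form under a change of product reference measure. We use Lebesgue densities for the rest of this subsection.

Let $\Sigma$ be the covariance of $P$. Consider the following concave program over $d\times d$ matrices $\Lambda^B\succeq0$:
$$\text{maximize }\ \Psi=\frac12\sum_{B\in\mathcal P}\log\det\Lambda^B_{B^cB^c}+\frac{q-1}2\log\det\Sigma\quad\text{subject to }\sum_{B\in\mathcal P}\Lambda^B\preceq(q-1)\Sigma^{-1}.$$
A feasible point with finite value defines the functions
$$\det\big(\Lambda^B_{B^cB^c}/2\pi\big)^{1/2}\exp\big(-x^\top\Lambda^Bx/2\big).$$
Their product is at least $e^\Psi p^{q-1}$. Each has integral at most one over $x_{B^c}$, because the Schur complement of a positive semidefinite matrix is positive semidefinite. Normalizing it in $x_{B^c}$ can only increase it, and gives a Gaussian conditional density. Let $k^B$ be the law that draws $x_B$ from $\mu_B$ and then $x_{B^c}$ from this conditional density.

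By (B.5), the conditional densities of $Q$ give a feasible point of value $(q-1)R_{\mathcal P}$. A feasible point within $1$ of the optimum can be found in $\mathrm{poly}(d)$ operations by determinant maximization (Vandenberghe et al., 1998). The conditioning of $\Sigma$ plays no role here. After conjugation by $\Sigma^{1/2}$, the constraint is $\sum_B\Lambda^B\preceq(q-1)I$, and the strictly feasible point $\Lambda^B=I/4$ is within $O(d)$ of the optimum.

For large $n$ we have $(q-1)R_{\mathcal P}-1\ge(q-1)(1+4\delta)\log n$. So the computed densities satisfy Lemma 9(i), which proves part (b).

### B.4 Finite alphabets

The function $h$ in (c) is $d/\log n$ times the entropy of $\widehat P_E$, plus a sum over single rows. Hence (H1) holds.

Apply Lemma 9 to $P_0$ with $r=(1+4\delta)(\log n)/d$, and use the $d$th tensor powers as test densities. For these, (B.2) says that the conditional relative entropy of $\widehat P_E$ from the one-coordinate test law, given the rows in $B$, is nonnegative.

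For a union $Z$ of $k$ true tuples,
$$h(Z)-f^*(Z)=(1+4\delta)k-\frac d{\log n}D(\widehat P_Z\,\|\,P_0^{\otimes k}).$$
By the method of types, the subtracted term exceeds $k+2\delta$ with probability at most $(d+1)^{C}n^{-k-2\delta}$, where $C$ depends only on $N$ and the alphabet. Since $d=O(\log n)$, a union bound gives (H4) with probability $1-O(n^{-\delta})$. This proves part (c). ∎

## Appendix C. Proofs of Theorems 1 and 2 and Corollary 3

### C.1 Achievability

Theorem 1 follows from Theorem 5 and Proposition 6(a). Under the uniform prior, maximum likelihood succeeds at least as often as any other decoder. The Gaussian case of Theorem 2(a) follows from Theorem 5 and Proposition 6(b).

For a fixed coordinate law with density $p_0$, quantize each view by increasing finite partitions that generate its $\sigma$-algebra. By martingale convergence, the resulting step densities $p_j$ tend to $p_0$ in $L^1$. Since $|s^\alpha-t^\alpha|\le|s-t|^\alpha$, Hölder's inequality gives
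$$|a_{\mathcal P}(p_j)-a_{\mathcal P}(p_0)|\le\|p_j-p_0\|_1^\alpha\to0.$$
Similarly $\sqrt{p_j}\to\sqrt{p_0}$ in $L^2$. So the operators $T_S$ converge in Hilbert–Schmidt norm, and $\chi_*$ converges.

The quantized law has the same $\chi_*$ as $p_j$ and no larger $a_{\mathcal P}$. Hence some fixed quantization $P_0'$ satisfies $dL(P_0')\ge(1+\epsilon/2)\log n$. Discard coordinates, preserving this inequality, until $d=O(\log n)$. Then apply Proposition 6(c) and Theorem 5 with margin $\epsilon/2$. ∎

### C.2 Converse

For a fixed coordinate law, Theorem 2(b) is Theorem 27 of WH. Their Theorem 3(b) states that exact recovery fails for every Gaussian sequence with $I_*\le(2-\epsilon)\log n$. After passing to subsequences, it remains to treat Gaussian laws with $R_{\mathcal P}\le(1-\epsilon)\log n$ for a fixed partition into $q$ blocks. We follow their marking argument and supply a variance bound that does not depend on the dimension.

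Take $V$ and $Q$ from Appendix B.3, and put $D_0=D(Q\|P)$ and $D_1=D(Q\|V)$. The formula for the density of $Q$ gives
$$D_0+\frac{D_1}{q-1}=R_{\mathcal P}.$$
In coordinates where $Q$ is standard, the precision matrices of $P$ and $V$ satisfy $\alpha\Lambda_P+(1-\alpha)\Lambda_V=I$. So their eigenvalues lie in $(0,q]$. For the eigenvalues $\lambda_i$ of $\Lambda_P$,
$$\operatorname{Var}_Q\log\frac{dQ}{dP}=\frac12\sum_i(\lambda_i-1)^2\le q^2\sum_i(\lambda_i-1-\log\lambda_i)=2q^2D_0.$$
The same bound holds for $V$ with $D_1$. Both variances are therefore $O(\log n)$.

Put $\gamma=\epsilon/4$. Let $H$ be the event that $dQ/dP\le e^{D_0}n^\gamma$ and $dQ/dV\le e^{D_1}n^\gamma$. By Chebyshev's inequality, $Q(H)\to1$.

Mark each object independently with probability $\mathbf 1_H\,e^{-D_0}n^{-\gamma}\,dQ/dP\le1$. Marked objects have law $Q(\cdot\mid H)$. Their number $k$ is binomial with mean at least $(1-o(1))n^{\epsilon-\gamma}$. With probability tending to one,
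$$\log k=(1-\gamma)\log n-D_0+O(1).$$

Reveal which rows are marked, the correspondences of all unmarked objects, and the correspondences inside each block. There remain $q-1$ independent uniform bijections among $k$ objects. If the marked objects had law $V$, the data would be independent of these bijections. Any estimator would then succeed with probability at most $(k!)^{-(q-1)}$.

For large $n$, the density of $Q(\cdot\mid H)$ with respect to $V$ is at most $2e^{D_1}n^\gamma$. So the true conditional success probability is at most
$$\frac{(2e^{D_1}n^\gamma)^k}{(k!)^{q-1}}\le\exp\Big\{k\big[(q-1)(R_{\mathcal P}-\log n)+q\gamma\log n+O(1)\big]\Big\}\to0.\qquad∎$$

### C.3 Weak correlations

Put $n'=\lceil n^{1+\epsilon/4}\rceil$. Under the hypotheses of Corollary 3, $\liminf I_*/\log n'>2$. Theorem 3(a) of WH states that, under weak correlations and this condition, maximum likelihood exactly recovers $n'$ objects drawn from $P_n$.

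Theorem 2(b), applied along subsequences, then forces $\liminf L(P_n)/\log n'\ge1$. Hence $L(P_n)\ge(1+\epsilon/5)\log n$ for all large $n$, and Theorem 2(a) applies. ∎
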